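# k-Clustering with Fair Outliers: How Many Colors Does a Coreset Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In $k$-clustering with fair outliers, the points are divided into $c$ colors and each color has its own outlier budget. Known coresets for general instances treat the colors one at a time, so their size grows at least linearly with $c$. We ask whether the fairness constraints themselves can be compressed.

We show that they can, once the budgets may be exceeded by a factor $\beta>1$. For every $\beta>2$ we construct coresets in $\mathbb R^d$ that lose only a factor $1+\epsilon$ in the cost. Their size is independent of the numbers of colors, outliers and points. For $\beta\ge3$ it is $\exp(O(k\log\beta/\beta^2))\cdot\mathrm{poly}(k,d,1/\epsilon)$, and we prove a lower bound of $\exp(\Omega(k/\beta^2))/\mathrm{poly}(k)$. We also locate two thresholds. Size polynomial in $k$ is possible if and only if $\beta=\Omega(\sqrt k)$. For $1<\beta<2$ the size must grow with the number $n$ of points, and a polylogarithmic dependence suffices.

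**Keywords:** clustering; outliers; fairness; coreset; lower bounds.

## 1 Introduction

Robust clustering allows some points to be left out of the solution. When a single budget governs the whole dataset, the omitted points may all come from one group. Almanza, Epasto, Panconesi and Re [3] addressed this for $k$-median and $k$-means by giving each color $a$ a separate budget $z_a$. With exact budgets the problem is NP-hard to approximate within any factor, so they allow $\beta z_a$ outliers of color $a$. We call $\beta$ the *slack*.

To handle large inputs, they summarize each color separately and take the union. The resulting coreset has $O(ck\log n)$ points, with cost factor 124 and slack 16. This is small when there are few colors. However, colors may be intersections of many attributes, or there may be one color per user, so that nobody loses too much of their data. A summary that keeps something from every color can then be almost as large as the input.

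Some dependence on $c$ looks unavoidable, since one overlooked color can turn a solution of cost zero into an arbitrarily expensive one. We show that slack removes this dependence, and we determine how the size of the coreset varies with the slack. The table gives our bounds in $\mathbb R^d$, up to factors polynomial in $k$, $d$ and $1/\epsilon$.

| Slack | Upper bound (cost factor $1+\epsilon$) | Lower bounds (any fixed cost factor, on the line) |
|---|---|---|
| $1<\beta<2$ | $(2/(\beta-1))^{O(k)}\,\mathrm{polylog}\,n$ | $\Omega(\log n)$; also $(\beta-1)^{-\Omega(k)}$ as $\beta\to1$ |
| fixed $\beta>2$ | $2^{O(k)}$ | $2^{\Omega(k)}$ |
| $3\le\beta\le\sqrt k$ | $\exp(O(k\log\beta/\beta^2))$ | $\exp(\Omega(k/\beta^2))$; also $k^{\Omega(\sqrt k/\beta)}$ |
| $\beta\ge\max(3,\sqrt k)$ | $\mathrm{poly}(k)$ | |

The main idea is to merge colors into *coalitions*, which pool their points and their budgets. We construct a short list of coalitions such that, whenever a set of centers leaves too many points of some color far away, it does the same to a coalition on the list. For example, suppose that the data lie on $m$ sites and we want to detect every violation by a factor larger than $4\sqrt m$. Then $2m$ coalitions suffice, however many colors there are. The list tells us which colors to sample, and it also compensates for the sampling error.

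As a by-product, we obtain a polynomial-time constant approximation for $k$-median and $k$-means with slack $2\lceil\sqrt k\rceil+1$. The algorithm of [3] needs slack $3k+2$.

*Road map.* Section 2 discusses earlier work and Section 3 fixes the notation. Section 4 states the lower bounds, Section 5 presents the coreset, and Section 6 states the algorithmic by-product. Section 7 lists what remains open. All proofs are in the appendix.

## 2 Related Work

*Fair outlier removal.* Clustering with outliers goes back to Charikar et al. [9]. After [3], Dabas, Khuller and Rivkin [11] obtained cost factor $4(1+c/\epsilon)$ with slack $c+\epsilon$ for $k$-median. Agrawal et al. [1] respect the budgets exactly, in time exponential in $k$ and in the total number of outliers.

*Coresets with outliers.* For one color, Feldman and Langberg [12] studied summaries that relax the number of outliers. With an exact budget $z$, size $\Omega(z)$ is necessary [15], and near-optimal constructions are now known [15, 16, 17]. Applying them to every color gives size at least linear in $c$.

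The closest result that removes whole colors is the coreset of Jubran et al. [18] for sets clustering. This is the special case in which every color has $s$ points and budget $s-1$. Their bound needs no slack, but it contains the factor $k^{s}\log^2n$. We know of no earlier bound sublinear in $c$ for general colors and budgets.

*Sketches of set functions.* If the data lie on $m$ sites, the largest relative violation of a budget is an XOS function of the set of unserved sites. For polynomial-size sketches of such functions, the best approximation factor is about $\sqrt m$ [5]. Barvinok [7] approximates symmetric convex bodies within a factor $\beta$ by polytopes with $\mathrm{poly}(m)\exp(O(m\log\beta/\beta^2))$ vertices, for $\beta\ge2$. These results suggest our exponent. They preserve a maximum over colors, whereas we must preserve a sum of trimmed costs in a metric space, within $1+\epsilon$. Our first lower bound uses sets with small intersections, as do the lower bounds in [5, 6].

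*Techniques that we borrow.* We use LP filtering [20], sensitivity sampling [12, 19], projection onto an approximate solution [22], and coresets with an offset [13]. The random walk in Lemma 5.3 is a relative of adaptive seeding [4]. That walk and Theorem 4.2 are also in the spirit of the work of Feldman and Schulman [14] on truncated distances.

## 3 Preliminaries

Let $(\mathcal M,d)$ be a metric space and let $p\ge1$ be a fixed constant, on which hidden constants may depend. The input $X$ consists of a multiset $X_a\subseteq\mathcal M$ and an integer $0\le z_a\le|X_a|$ for each color $a$. There are $c$ colors and $n\ge2$ points. A *center set* is a nonempty $C\subseteq\mathcal M$ with $|C|\le k$.

For a set $P$ with weights $w_x$ and a real $z\ge0$, let $f_z(P,C)$ be the minimum of $\sum_xu_xd(x,C)^p$ subject to $0\le u_x\le w_x$ and $\sum_x(w_x-u_x)\le z$. Let $N_P(C,r)$ be the weight of the points at distance more than $r$ from $C$. It is optimal to discard the farthest weight first, so

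$$f_z(P,C)=\int_0^\infty\big(N_P(C,r)-z\big)_+\,\mathrm d(r^p)=\max_{\theta\ge0}\Big[\sum_xw_x\min\{d(x,C)^p,\theta\}-z\theta\Big].\tag{1}$$

The second equality holds because the bracket is the integral of $N_P(C,r)-z$ over $r^p\le\theta$. The objective is $f^X_{\mathbf z}(C)=\sum_af_{z_a}(X_a,C)$, and $OPT$ is its infimum. An $(\alpha,\beta)$-approximation is a center set with $f^X_{\beta\mathbf z}(C)\le\alpha\,OPT$.

**Definition 3.1.** A *strong $(\alpha,\beta)$-coreset* is a weighted set $S$, with its own colors and budgets $\mathbf z'$, together with an offset $\Delta\ge0$, such that every center set $C$ satisfies

$$f^X_{\beta\mathbf z}(C)\ \le\ f^S_{\mathbf z'}(C)+\Delta\ \le\ \alpha\,f^X_{\mathbf z}(C).$$

Its *size* is its number of weighted points. The middle expression is its *value* at $C$.

A $\gamma$-approximate solution of $(S,\mathbf z')$ is therefore an $(\alpha\gamma,\beta)$-approximation for $X$. The definition in [3] differs in two ways: it constrains only solutions that are good for the coreset, and it also lets the solver inflate $\mathbf z'$. Ours covers all center sets, at the stated budgets. Note that multiplying the weights, budgets and offset by a scalar multiplies the value by that scalar.

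We say that $\mathcal M$ has *dimension at most $D$* if, for any $N$ pairs $(x_j,\omega_j)\in\mathcal M\times(0,\infty)$, there are at most $(2N)^D$ sets of the form $\{j:d(x_j,v)\le\lambda\omega_j\}$ with $v\in\mathcal M$ and $\lambda\ge0$. With a center set in place of $v$, there are then at most $(2N)^{kD}$ such sets.

For a finite metric we can take $D=1+\log_2|\mathcal M|$. For $\mathbb R^d$ we can take $D=d+3$ by Sauer's lemma, since the sets are cut by halfspaces from the points $(x_j,\|x_j\|^2,\omega_j^2)$.

## 4 Lower Bounds

Our lower bounds are unconditional. They allow the coreset to use arbitrary points of the line, arbitrary colors and real weights.

**Theorem 4.1.** *Let $k\ge4$, $\beta>1$ and $\alpha\ge1$. For each choice of $(N,m)$ below, there is an instance on the real line whose strong $(\alpha,\beta)$-coresets all have at least $(N-1)/(m+1)^2$ nonempty colors.*

1. $N=2^{k/(7\beta^2)-1}$ and $m=k$.
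2. $N=(\sqrt k/2)^{\sqrt k/(2\beta)}$ and $m=k$.
3. $N=(8(\beta-1))^{-k/2}$ and $m=k/(\beta-1)$, provided that $\beta\le3/2$.

Item 2 excludes size polynomial in $k$ whenever $\beta=o(\sqrt k)$. Below slack 2 there is a second obstacle, which appears already with two centers.

**Theorem 4.2.** *Fix $k\ge2$, $1\le\beta<2$ and $\alpha\ge1$. For infinitely many $n$ there is an instance with $n$ points on the real line whose strong $(\alpha,\beta)$-coresets all have size $\Omega(\log n)$.*

## 5 PanelCoreset: a Coreset for Any Number of Colors

### 5.1 The algorithm

*Snapping.* Given $\delta\in(0,1/2]$, we compute a set $U$ of $m\le4k/\delta$ *sites* (Lemma C.1). We set aside at most $(1+\delta)z_a$ points of each color $a$ and move every other point to its nearest site. Call the result $\hat X_a$. Let $\Gamma_a$ be the sum of the $p$-th powers of the distances moved. The sites are chosen so that $\Gamma=\sum_a\Gamma_a=O(OPT/\delta)$.

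Let $\mu_a(u)$ be the number of points of $\hat X_a$ at site $u$. At least $h_{a,u}=(\mu_a(u)-z_a)_+$ of them are inliers in every solution of the snapped instance. The *heavy part* is the set $U$ with weights $h_u=\sum_ah_{a,u}$.

*Coalitions.* A coalition is a nonempty set $B$ of colors with positive budgets. In an instance $Z$, it has the points $Z_B=\biguplus_{a\in B}Z_a$ and the budget $z_B=\sum_{a\in B}z_a$.

**Definition 5.1.** A family $\mathcal B$ of coalitions is a *$(b,b')$-panel* for $Z$ if the following holds for every center set $C$, every $r>0$ and every color $a$ with $z_a>0$. If $N_{Z_a}(C,r)>bz_a$, then there are $B,B'\in\mathcal B$ with

$$a\in B',\qquad z_{B'}\le2z_B,\qquad N_{Z_B}(C,r/3)\ge b'z_B.$$

*Sampling the colors.* A color is important if it holds a large share of the moving cost, of some $h_u$, or of the budget of some coalition in the panel. We sample colors in proportion to the sum of these shares.

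*Paying for the error.* The sample may miss the one color that a center set treats badly. The resulting error is at most a small multiple of the total cost of the panel, the heavy part and the snapping. We add that multiple to the coreset. This is affordable because pooling budgets never increases the cost.

> **Algorithm 1** PanelCoreset$(X,\mathbf z,k,\epsilon,\beta)$
>
> 1. Set $\delta=(\beta-1)/8$ if $\beta\le2$, and $\delta=\min\{1/2,(\beta-2)/8\}$ otherwise. Set $\beta_1=\beta/(1+\delta)$.
> 2. Compute $U$, $\hat X$, the costs $\Gamma_a$ and the weights $h_{a,u}$.
> 3. If $\beta\le2$, set $Z=X$ and $b=\beta_1$. Otherwise set $Z=\hat X$ and $b=\beta_1-(1+\delta)$.
> 4. Compute a $(b,1+2\delta)$-panel $\mathcal B$ for $Z$.
> 5. Set $\tau_a=\Gamma_a/\Gamma+\sum_uh_{a,u}/h_u+\sum_{B\in\mathcal B:\,a\in B}z_a/z_B$, where $0/0=0$.
> 6. Draw $t$ colors independently, with probabilities $\pi_a\propto\tau_a$. For each draw $a$, output a one-color coreset of $(X_a,\beta_1z_a)$, scaled by $1/(t\pi_a)$.
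> 7. Also output, scaled by $\eta$, a one-color coreset of $(Z_B,z_B)$ for each $B\in\mathcal B$, the heavy part with budget 0, and the offset $\Gamma$.

Each output set receives a new color, and the offsets are added together. The parameters $t$ and $\eta$ and the one-color coresets are specified in Appendix C.

### 5.2 Theoretical guarantees

The size of the coreset is governed by the size of the panel. We give two constructions.

**Lemma 5.2.** *Let $1<b'\le2$ and $b\ge b'$, and suppose that $Z$ lies on $m$ sites. Then $Z$ has a $(b,b')$-panel of size at most $2^m$. If $b>4$, it has one of size at most $4m\,b^{32m/b^2}$.*

**Lemma 5.3.** *Let $1<b'<b$ and $\gamma=1-b'/b$. Every instance has a $(b,b')$-panel of size $O(\gamma^{-k}k^2D\log^2n)$.*

Both panels can be computed in time polynomial in $n$ and the size bound. The first construction is deterministic, and the second succeeds with probability $0.99$. They lead to our main results, in which $0<\epsilon\le1$.

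**Theorem 5.4.** *For $\beta>2$, with probability at least $0.9$, PanelCoreset returns a strong $(1+\epsilon,\beta)$-coreset of size*

$$\beta^{\,O\left(k/(\beta(\beta-2))\right)}\cdot\mathrm{poly}(k,D,1/\epsilon).$$

*In particular, the size is $\mathrm{poly}(k,D,1/\epsilon)$ when $\beta\ge3$ and $\beta=\Omega(\sqrt k)$.*

**Theorem 5.5.** *For $1<\beta\le2$, with probability at least $0.9$, PanelCoreset returns a strong $(1+\epsilon,\beta)$-coreset of size*

$$\big(2/(\beta-1)\big)^{O(k)}\cdot\mathrm{poly}(D,1/\epsilon,\log n).$$

*Running time.* Given access to distances, the algorithm runs in time polynomial in $n$ and the stated size bound. Every point of the coreset is an input point.

## 6 Clustering with Slack $O(\sqrt k)$

The heavy part also gives a simple approximation algorithm.

**Theorem 6.1.** *For any number of colors, $k$-median and $k$-means with fair outliers have a polynomial-time $(O(1),\,2\lceil\sqrt k\rceil+1)$-approximation with at most $k$ centers.*

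## 7 Conclusions

With slack in the budgets, a limited number of sampled and merged colors can represent arbitrarily many fairness constraints. The dependence on $n$ disappears above slack 2, and the dependence on $k$ becomes polynomial at slack $\Theta(\sqrt k)$.

Our bounds leave a factor $\log\beta$ in the exponent, and they do not decide whether the size must depend on $n$ at $\beta=2$ exactly. We have not optimized the polynomial factors or run experiments. A near-linear-time construction is a natural next step.

## A Lower Bounds: Analysis

**Lemma A.1.** *Let $E_1,\dots,E_N\subseteq\{1,\dots,m\}$ have size $s$, with $1\le m-s\le k$. Suppose that $|E_i\cap E_j|\le z$ for $i\ne j$, where $z\ge0$ is an integer with $\beta z<s$. Then some instance on the line needs at least $(N-1)/(m+1)^2$ nonempty colors in every strong $(\alpha,\beta)$-coreset.*

*Proof.* For $I\subseteq\{2,\dots,N\}$, define an instance with one color for each $i\in I$. This color has the points $E_i$ and the budget $z$. Let $C_j=\{1,\dots,m\}\setminus E_j$. If $j\notin I$, then $f^X_{\mathbf z}(C_j)=0$. If $j\in I$, then $f^X_{\beta\mathbf z}(C_j)>0$. Since $1\notin I$, every coreset has $\Delta=0$. Thus $j\in I$ if and only if some color of the coreset has positive cost at $C_j$.

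A color has positive cost at $C\subseteq\{1,\dots,m\}$ exactly when its weight outside $C$ exceeds its budget. This is a linear threshold function of the indicator vector of $C$. By Chow's theorem [10], such a function is determined by the number and the sum of the vectors it accepts. Hence there are at most $(2^m+1)^{m+1}\le2^{(m+1)^2}$ such functions.

If every instance has a coreset with at most $c'$ colors, then a list of $c'$ threshold functions determines $I$. Therefore $c'(m+1)^2\ge N-1$. □

*Proof of Theorem 4.1.* We identify a word in $[Q]^\ell$ with its graph, which is an $\ell$-element subset of $[\ell]\times[Q]$. In each case we apply Lemma A.1.

(1) Let $Q=\lceil6\beta\rceil\le7\beta$ and $s=\lfloor k/Q\rfloor$. If $s=0$, the claim is vacuous. Otherwise put $j=\lceil s/\beta\rceil$. A random word of length $s$ agrees with a given word in at least $j$ places with probability at most $\binom sjQ^{-j}\le(e\beta/Q)^j\le2^{-j}$. A greedy choice therefore gives $2^j\ge2^{k/(7\beta^2)-1}$ words with pairwise agreement at most $z=j-1<s/\beta$. The universe has $sQ\le k$ elements.

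(2) Let $Q$ be a power of two with $\sqrt k/2<Q\le\sqrt k$. Take the graphs of the polynomials over $\mathbb F_Q$ of degree at most $z=\lceil Q/\beta\rceil-1$. There are $Q^{z+1}$ of them. Each has size $Q>\beta z$, and any two share at most $z$ elements. The universe has $Q^2\le k$ elements.

(3) Let $Q=1+\lfloor1/(2(\beta-1))\rfloor$, so that $2\le Q\le1/(\beta-1)$. A Hamming ball of radius $k/2$ in $[Q]^k$ has at most $2^kQ^{k/2}$ words. So there are at least $(Q/4)^{k/2}\ge(8(\beta-1))^{-k/2}$ words at pairwise distance at least $\lceil k/2\rceil$. Let the $E_i$ be the complements of their graphs. Then $s=k(Q-1)$, and we can take $z=s-\lceil k/2\rceil$. Finally, $\beta z<s$ because $(\beta-1)s\le k/2<\beta k/2$. □

*Proof of Theorem 4.2.* Let $q_i=4^{i/p}$ and $G=100\cdot4^L$. For $i=0,\dots,L$, color $i$ has budget $z_i=2^{L-i}$, with $z_i$ points at $q_i$ and $z_i$ points at $G$. Thus $n<2^{L+2}$. For $C_j=\{0,G+q_j\}$ we have

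$$f^X_{\mathbf z}(C_j)=\sum_i2^{L-i}4^{\min(i,j)}\in[2^{L+j},\,3\cdot2^{L+j}],\qquad f^X_{\beta\mathbf z}(C_j)=(2-\beta)f^X_{\mathbf z}(C_j).$$

Let $\rho(x)=d(x,\{0,G\})$, and fix an integer $w$ with $2^w>6\alpha4^p/(2-\beta)$. We claim that, whenever $w\le j\le L-w$, the coreset has a point with $\rho(x)\in[q_{j-w}/2,\,2q_{j+w}]$. These intervals are disjoint when their indices differ by more than $2w+p$, so the claim proves the theorem.

Suppose that the claim fails for $j$, and let $l\in\{j-w,j,j+w\}$. Assign each coreset point $x$ a proxy distance. It is $q_l$ if $|x-G|<q_{j-w}/2$, and $\rho(x)$ otherwise. The proxy is within a factor 2 of $d(x,C_l)$:

- For points near 0, the two are equal.
- For points near $G$, they differ by at most $q_l/2$.
- For points with $\rho(x)>2q_{j+w}$, they differ by at most $q_l\le\rho(x)/2$.

The order of the proxies does not depend on $l$, so the same weight can be discarded for all three values of $l$. Hence the proxy cost plus $\Delta$ equals $A+B4^l$ for fixed $A,B\ge0$. This is within a factor $2^p$ of the value of the coreset at $C_l$.

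Taking $l=j-w$ and $l=j+w$ shows that both $A$ and $B4^j$ are at most $3\alpha2^p2^{L+j-w}$. Taking $l=j$ then gives $(2-\beta)2^{L+j}\le6\alpha4^p2^{L+j-w}$, which contradicts the choice of $w$. □

## B Panels: Analysis

Colors with budget zero play no role in Definition 5.1, so we ignore them in this section.

*Proof of Lemma 5.2.* Let $U$ be the set of sites. For $J\subseteq U$, let $\mu_a(J)$ and $\mu_B(J)$ count the points of $Z_a$ and $Z_B$ in $J$. We construct a family with the following property.

> For every $Y\subseteq U$ and every color $a$ with $\mu_a(Y)>bz_a$, some member $B$ contains $a$ and satisfies $\mu_B(Y)\ge b'z_B$.

Taking $Y=\{u:d(u,C)>r\}$ and $B'=B$ shows that such a family is a panel.

For $J\subseteq U$ let $B_J=\{a:\mu_a(J)\ge b'z_a\}$. If $J\subseteq Y$, then $\mu_{B_J}(Y)\ge b'z_{B_J}$. The nonempty sets $B_J$ therefore give the bound $2^m$, by the choice $J=Y$.

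Now let $b>4$ and $q=\lceil16m/b^2\rceil\le m$. We keep only the nonempty $B_J$ with $|J|\le q$, and we add a chain of at most $m$ further coalitions.

*The chain.* Give each site a level, initially 0, and call the site *full* when its level reaches $\kappa=b/(2m)$. Let $U_i$ be the set of full sites after step $i$, with $U_0=\emptyset$. At step $i$, put

$$A_i=\{a:\mu_a(U\setminus U_{i-1})>bz_a/2\},$$

and stop if $A_i$ is empty. Otherwise let $v_i=\mu_{A_i}/z_{A_i}$. Raise the level of every non-full site $u$ by $\lambda_iv_i(u)$, where $\lambda_i>0$ is the least value that fills a new site.

There are at most $m$ steps, and $A_1\supseteq A_2\supseteq\cdots$. Step $i$ raises the sum of the levels by more than $\lambda_ib/2$. This sum never exceeds $m\kappa=b/2$, so $\sum_i\lambda_i\le1$.

*Correctness.* Suppose that $\mu_a(Y)>bz_a$. Then $a\in A_1$. Let $i$ be the last index with $a\in A_i$, and put $Y'=Y\cap U_i$. Since $a\notin A_{i+1}$, we have $\mu_a(Y')>bz_a/2$.

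If $|Y'|\ge4m/b$, then summing the levels over $Y'$ gives

$$\sum_{l\le i}\lambda_lv_l(Y)\ge\kappa|Y'|\ge2.$$

Hence $v_l(Y)\ge2\ge b'$ for some $l\le i$. The coalition $A_l$ contains $a$, as required.

If $|Y'|<4m/b$, let $J$ consist of the $\min\{q,|Y'|\}$ sites of $Y'$ with the largest $\mu_a$. If $J=Y'$, then $\mu_a(J)>bz_a/2>2z_a$. Otherwise

$$\mu_a(J)\ge\frac q{|Y'|}\,\mu_a(Y')\ge\frac{16m}{b^2}\cdot\frac b{4m}\cdot\frac{bz_a}2=2z_a.$$

In both cases $a\in B_J$ and $J\subseteq Y$, as required.

*Size.* The family has at most $m+(em/q)^q$ members. Since $em/q\le\min\{em,b^2\}$ and $q-1\le16m/b^2$, this is at most $4m\,b^{32m/b^2}$. When $q=1$, there are at most $2m$ members. □

*Proof of Lemma 5.3.* For a finite set $W$, let

$$R_a(W)=\inf\{\rho\ge0:N_{Z_a}(W,\rho)\le bz_a\}\in[0,\infty],$$

where $d(x,\emptyset)=\infty$. If $0<\rho\le R_a(W)$, then more than $bz_a$ points of $Z_a$ are at distance at least $\rho$ from $W$.

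A *target* is a power of two $t$ with $1\le t\le\sum_az_a$. A *walk* with target $t$ starts from $W=\emptyset$ and performs up to $k+1$ rounds of the following form.

1. Sort the colors by non-increasing $R_a(W)$. Let $B$ be the shortest prefix with $z_B\ge t$, and let $B^-$ be $B$ without its last color. Record both sets.
2. Let $\rho$ be the value of $R_a(W)$ for the last color of $B$. If $\rho=0$, stop.
3. Add to $W$ a uniformly random point among the points of $Z_B$ at distance at least $\rho$ from $W$. There are more than $bz_B$ such points.

Fix $C$ and $r>0$, and let $V=\{a:N_{Z_a}(C,r)>bz_a\}$. The walk *succeeds* if in some round either $V\subseteq B^-$ or $N_{Z_B}(C,r/3)\ge b'z_B$. We claim that this happens with probability at least $\gamma^k$.

Call $W$ *good* if its points are within $r/3$ of $C$ and are pairwise more than $2r/3$ apart. The empty set is good, and a good set has at most $k$ points. Consider a round that starts with a good $W$.

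- Suppose that $\rho\le2r/3$. A point farther than $r$ from $C$ is farther than $2r/3$ from $W$. So every $a\in V$ has $R_a(W)>2r/3\ge\rho$, and $V\subseteq B^-$.
- Suppose that $\rho>2r/3$ and the round does not succeed. Then fewer than $b'z_B$ of the candidate points are farther than $r/3$ from $C$. With probability at least $\gamma$, the new point is within $r/3$ of $C$, and $W$ stays good.

The second case is impossible when $|W|=k$, since it would produce a good set of size $k+1$. This proves the claim.

Success depends on $(C,r)$ only through the sets of input points within distance $r$ and within distance $r/3$ of $C$. There are at most $(2n)^{2kD}$ such pairs of sets, and $O(\log n)$ targets. Run $O(\gamma^{-k}kD\log n)$ walks per target. By a union bound, with probability $0.99$ some walk succeeds for every $C$, $r$ and $t$.

Let $\mathcal B$ consist of all nonempty recorded sets and the set of all colors. It has the claimed size. Suppose that $V\ne\emptyset$. Choose $B'\in\mathcal B$ containing $V$ with the least budget, and let $t$ be the largest power of two not exceeding $z_{B'}$.

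A walk with target $t$ always has $z_{B^-}<t\le z_{B'}$, so it cannot have $V\subseteq B^-$. A successful walk therefore records a set $B$ with $N_{Z_B}(C,r/3)\ge b'z_B$ and $z_B\ge t>z_{B'}/2$. □

## C The Coreset: Analysis

We first prove three lemmas by standard methods, in the forms that we need. We then combine them with the panel.

**Lemma C.1.** *For real budgets and $0<\delta\le1$, one can find in polynomial time a set $U\subseteq X$ and sets $O_a\subseteq X_a$ such that*

$$|U|\le4k/\delta,\qquad|O_a|\le(1+\delta)z_a,\qquad\sum_a\sum_{x\in X_a\setminus O_a}d(x,U)^p\le4^{p+1}OPT/\delta.$$

*Proof.* Minimize $\sum_{x,u\in X}\xi_{xu}d(x,u)^p$ over nonnegative variables satisfying

$$\xi_{xu}\le y_u,\qquad\sum_uy_u\le k,\qquad o_x+\sum_u\xi_{xu}=1,\qquad\sum_{x\in X_a}o_x\le z_a.$$

Moving each center to its nearest input point at most doubles its distance to any input point. So the optimum is at most $2^pOPT$.

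Let $O_a=\{x\in X_a:o_x>1/(1+\delta)\}$, which has the required size. Every other point has $\sum_u\xi_{xu}\ge\delta/2$. For such a point define $\rho_x^p=(4/\delta)\sum_u\xi_{xu}d(x,u)^p$. By Markov's inequality, the closed ball of radius $\rho_x$ around $x$ has $y$-mass at least $\delta/4$.

Scan these points by non-decreasing $\rho_x$, and add $x$ to $U$ if its ball is disjoint from the balls already chosen. Then $|U|\le4k/\delta$, and every scanned point has $d(x,U)\le2\rho_x$. Summing gives the cost bound. □

A *term* is a nonnegative multiple of $d(x,C)^p$ for a fixed $x$, of $\theta$, or of 1. A function of $(C,\theta)$ is *$M$-simple* if it is the minimum of at most $4^M$ sums, each with at most $M$ terms.

The value of a one-color coreset with $M-1$ points is $M$-simple. Indeed, an optimal choice of retained weights is determined by the fully discarded points and by at most one partly discarded point.

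**Lemma C.2.** *Let $g_i$ be finitely many $M$-simple functions with $g_i\le s_iT$, where $s_i\ge0$ and $T(C,\theta)\ge0$ is an arbitrary function. Put $\sigma=\sum_is_i$. Draw $t$ indices independently with probabilities $s_i/\sigma$, and give each draw the weight $\sigma/(ts_i)$. If*

$$t\ge\mathrm{poly}(k,D,\sigma,1/\eta)\cdot\big(M+\log(1/\varphi)\big),$$

*then with probability at least $1-\varphi$ the weighted sum of the drawn functions is within $\eta T$ of $\sum_ig_i$ for all $C$ and $\theta\ge0$.*

*Proof.* We may ignore indices with $s_i=0$ and queries with $T=0$. It suffices to estimate the mean of $g_i/(s_iT)\in[0,1]$ within $\eta/\sigma$. Let $\nu=\eta/(8\max\{1,\sigma\})$.

Fix $t$ indices. Divide each of their terms by $s_iT$, and compare the result with $j\nu/M$ for $j=1,\dots,\lceil M/\nu\rceil$. This makes at most $N=tM4^M\lceil M/\nu\rceil$ comparisons.

The comparisons involving distances have the form $d(x,C)\le T^{1/p}\omega$, so they have at most $(2N)^{kD}$ joint outcomes. The others are thresholds on $\theta/T$ or on $T$, and have at most $(N+1)^2$ joint outcomes. The outcomes determine every normalized term, truncated at 1, within $\nu/M$. Since $g_i/(s_iT)\le1$, they determine this value within $\nu$.

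On any $t$ indices, the normalized functions thus have an $\ell_\infty$ $\nu$-net of size $\mathcal N\le(2N)^{kD+2}$. Here $\ln\mathcal N=O(kD(M+\log(t/\nu)))$. By symmetrization, Massart's lemma and McDiarmid's inequality [21], with probability at least $1-\varphi$ every empirical mean has error at most

$$2\nu+2\sqrt{2\ln(2\mathcal N)/t}+\sqrt{\ln(1/\varphi)/(2t)}.$$

This is at most $8\nu$ for the stated $t$. □

**Lemma C.3.** *Let $P$ be a multiset with one color and a real budget $z\ge0$, and let $\epsilon,\delta\in(0,1]$. With probability at least $1-\varphi$, one can compute in polynomial time a strong $(1+\epsilon,1+\delta)$-coreset of size $\mathrm{poly}(k,D,1/\epsilon,1/\delta)\log(2/\varphi)$.*

*Proof.* Apply Lemma C.1 with parameter 1. It gives at most $4k$ sites, a set $O$ of at most $2z$ points, and a moving cost $\Gamma_0$ with $\Gamma_0\le4^{p+1}f_z(P,C)$ for every $C$. Define

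$$g_x=\min\{d(x,C)^p,\theta\},\qquad\Phi=\sum_{x\in P}g_x,\qquad T=\Phi+z\theta+\Gamma_0.$$

For $x\in O$ we have $g_x\le T/z$. Let $P_u$ be the points outside $O$ that are assigned to site $u$. For $x,y\in P_u$ we have $g_x\le3^{p-1}(d(x,u)^p+d(y,u)^p+g_y)$. Averaging over $y$ gives

$$g_x\le3^{p-1}\big(d(x,u)^p/\Gamma_0+1/|P_u|\big)\,T.$$

All these coefficients sum to $O(k)$.

Apply Lemma C.2 and divide the weights by $1-\eta$. With $\eta'=\eta/(1-\eta)$, the resulting weighted sum $\Phi'$ satisfies

$$\Phi-\eta'(z\theta+\Gamma_0)\le\Phi'\le(1+2\eta')\Phi+\eta'(z\theta+\Gamma_0).$$

Set $z'=(1+3\eta')z$ and $\Delta=\eta'\Gamma_0$. Then

$$\Phi-(1+4\eta')z\theta\ \le\ \Phi'-z'\theta+\Delta\ \le\ (1+2\eta')(\Phi-z\theta)+2\eta'\Gamma_0.$$

Maximize over $\theta$ and use (1). The claim follows on choosing $\eta$ so that $4\eta'\le\delta$ and $2\eta'(1+4^{p+1})\le\epsilon$. □

We now return to the notation of Algorithm 1. Carrying the retained weights along with the moved points gives, for every $\zeta\ge0$,

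$$f_{\zeta+(1+\delta)z_a}(X_a,C)\le2^{p-1}\big(\Gamma_a+f_\zeta(\hat X_a,C)\big),\qquad f_\zeta(\hat X_a,C)\le2^{p-1}\big(\Gamma_a+f_\zeta(X_a,C)\big).\tag{2}$$

Let $H_a(C)=\sum_uh_{a,u}d(u,C)^p$ and $H=\sum_aH_a$. Discarding $\min\{z_a,\mu_a(u)\}$ points at each site $u$ leaves exactly $h_{a,u}$ there. Discarding only $z_a$ in total leaves at least that much. Hence

$$f_{mz_a}(\hat X_a,C)\le H_a(C)\le f_{z_a}(\hat X_a,C).\tag{3}$$

The next lemma shows that the panel controls every color.

**Lemma C.4.** *Let $T(C)=\Gamma+H(C)+\sum_{B\in\mathcal B}f_{(1+\delta)z_B}(Z_B,C)$. There is $K=O(k/\delta^2)$ such that, for all $a$ and $C$,*

$$f_{\beta_1z_a}(X_a,C)\le K\tau_aT(C).$$

*Moreover, $\sum_a\tau_a\le1+m+|\mathcal B|$.*

*Proof.* The last claim follows from the definition of $\tau_a$. So do the bounds $\Gamma_a\le\tau_aT(C)$ and $H_a(C)\le\tau_aT(C)$.

It suffices to bound $f_{bz_a}(Z_a,C)$. This is immediate if $Z=X$, and it follows from (2) if $Z=\hat X$. For every $N\ge0$,

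$$(N-bz_a)_+\le\big(N-(m+2)z_a\big)_++(m+2)\,z_a\mathbf 1[N>bz_a].$$

Substitute $N=N_{Z_a}(C,r)$ and integrate as in (1). By (2) and (3), the first summand contributes

$$f_{(m+2)z_a}(Z_a,C)\le2^{p-1}\big(\Gamma_a+H_a(C)\big)\le2^p\tau_aT(C).$$

For the second summand, suppose that $z_a>0$ and $N_{Z_a}(C,r)>bz_a$. The panel provides $B$ and $B'$ with

$$z_a=\frac{z_a}{z_{B'}}\,z_{B'}\le2\tau_az_B\le\frac{2\tau_a}\delta\big(N_{Z_B}(C,r/3)-(1+\delta)z_B\big)_+.$$

Bound the right side by its sum over all $B\in\mathcal B$ and integrate. The second summand contributes at most $(m+2)(2\cdot3^p/\delta)\,\tau_aT(C)$. Since $m\le4k/\delta$, the lemma follows. □

**Proposition C.5.** *Given the panel $\mathcal B$, steps 5–7 return, with probability at least $0.97$, a strong $(1+\epsilon,\beta)$-coreset of size $\mathrm{poly}(|\mathcal B|,k,D,1/\epsilon,1/\delta)$.*

*Proof.* Suppose first that all calls to Lemma C.3 succeed. Let $g_a$ be the value of a strong $(1+\epsilon/2,1+\delta)$-coreset of $(X_a,\beta_1z_a)$. Since $(1+\delta)\beta_1=\beta$ and $\beta_1\ge1$,

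$$f^X_{\beta\mathbf z}\le\sum_ag_a\le(1+\epsilon/2)f^X_{\mathbf z}.$$

Lemma C.4 also gives $g_a\le2K\tau_aT$.

Let $g_B$ be the value of a strong $(2,1+\delta)$-coreset of $(Z_B,z_B)$, and put $\tilde T=\Gamma+H+\sum_Bg_B$. Then $T\le\tilde T$. Pooling budgets gives $f_{z_B}(Z_B,C)\le f^Z_{\mathbf z}(C)$. By Lemma C.1, (2) and (3), each of $\Gamma$, $H(C)$ and $f^Z_{\mathbf z}(C)$ is at most $O(1/\delta)f^X_{\mathbf z}(C)$. Hence

$$\tilde T\le K'f^X_{\mathbf z},\qquad K'=O\big((|\mathcal B|+1)/\delta\big).$$

Set $\eta=\epsilon/(4K')$, and apply Lemma C.2 to the functions $g_a$ with $s_a=2K\tau_a$. The value $F$ produced in step 6 then satisfies $|F-\sum_ag_a|\le\eta T$ for all $C$. The whole output has value $F+\eta\tilde T$, and

$$f^X_{\beta\mathbf z}\ \le\ \sum_ag_a\ \le\ F+\eta\tilde T\ \le\ \sum_ag_a+2\eta\tilde T\ \le\ (1+\epsilon)f^X_{\mathbf z}.$$

It remains to handle failures without a union bound over all $c$ colors. Allow failure probability $0.01$ in Lemma C.2, $0.01/|\mathcal B|$ for each coalition, and $0.01/t$ for each color.

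For the analysis, imagine running Lemma C.3 once on every color in advance, and replacing each failed output by a valid coreset within the same size bound. Such a coreset exists by that lemma, and the argument above applies to the repaired family. The draws in step 6 are independent of these runs. So, with probability at least $0.99$, no repaired color is drawn, and the actual output is the one analyzed.

Each compressed color has $M-1\le\mathrm{poly}(k,D,1/\epsilon,1/\delta)\log(200t)$ points. The requirement of Lemma C.2 becomes

$$t\ge\mathrm{poly}(|\mathcal B|,k,D,1/\epsilon,1/\delta)\cdot\log(200t),$$

which holds for some $t$ polynomial in the same parameters. The output consists of $t$ compressed colors, $|\mathcal B|$ compressed coalitions and $m$ sites, so it has the claimed size. □

*Deriving the main theorems.* It remains to bound $|\mathcal B|$ and apply Proposition C.5.

- **If $\beta\ge6$,** then $\delta=1/2$, $m\le8k$ and $b=2\beta/3-3/2\in[\beta/3,\beta]$. In particular $b\ge2=1+2\delta$. Lemma 5.2 gives $|\mathcal B|\le O(k)\,\beta^{O(k/\beta^2)}$. Here we use the bound $2^m$ when $b\le4$, in which case $\beta$ is bounded.
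- **If $2<\beta<6$,** then $\beta=2+8\delta\ge(2+3\delta)(1+\delta)$, so $b\ge1+2\delta$. Lemma 5.2 gives $|\mathcal B|\le2^m\le2^{32k/(\beta-2)}$, and this bound also absorbs the powers of $1/\delta$. Together with the first case, this proves Theorem 5.4.
- **If $1<\beta\le2$,** then $\delta\le1/8$ and $b=(1+8\delta)/(1+\delta)\in[1+6\delta,2]$. Thus $\gamma=1-(1+2\delta)/b\ge2\delta=(\beta-1)/4$. Lemma 5.3 gives Theorem 5.5. □

## D Clustering with Slack $O(\sqrt k)$: Analysis

We use the following published fact. For metric $k$-median [8] and metric $k$-means [2] without outliers, one can find in polynomial time at most $k$ centers whose cost is within a constant factor of the optimum of the standard LP relaxation.

*Proof of Theorem 6.1.* Solve the LP of Lemma C.1 and define the sets $O_a$ as there, but with $\delta=\lceil\sqrt k\rceil$. Then $|O_a|\le(1+\delta)z_a$, and each remaining point has assigned mass at least $\delta/(1+\delta)$.

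Scale $\xi$ and $y$ by $1+1/\delta$ and remove any excess. This gives a fractional solution that serves all remaining points, has cost $O(OPT)$, and opens at most $k(1+1/\delta)\le k+\delta$ centers. The cited algorithms then give a set $U$ of at most $k+\delta$ sites with moving cost $\Gamma=O(OPT)$. If $U$ is empty, all points have been discarded and we are done.

Define $\hat X$ and $H$ from these sites. Inequalities (2) and (3) still hold, so $\inf_CH(C)=O(OPT)$. Minimizing $H$ is an ordinary clustering problem on a multiset, and restricting its centers to $U$ loses a factor at most $2^p$. We can therefore compute $C\subseteq U$ with $|C|=\min\{k,|U|\}$ and $H(C)=O(OPT)$.

At most $\delta$ sites lie outside $C$, and points at the other sites cost nothing. Discarding up to $z_a$ points of color $a$ at each site outside $C$ shows that $f_{\delta z_a}(\hat X_a,C)\le H_a(C)$. By (2),

$$f^X_{(2\delta+1)\mathbf z}(C)\le2^{p-1}\big(\Gamma+H(C)\big)=O(OPT).\qquad\square$$
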